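\documentclass[11pt]{article}
\usepackage[a4paper,margin=0.9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\SO}{\operatorname{SO}}
\newcommand{\Orth}{\operatorname{O}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{Degree Cutoffs for Equivariant Polynomial Features\\ of Compact Groups via Hilbert Functions of Orbits}
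\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the degree cutoff needed by equivariant models that combine polynomial covariants with arbitrary continuous functions of polynomial invariants.
Fix a compact Lie group of rank $\kappa\ge1$, and let the input range over the unit ball of a real representation of bandwidth at most $L$.
For $L^{-\kappa}\le\eps\le\eps_0$, we prove that the smallest cutoff that approximates every $1$-Lipschitz equivariant map uniformly within $\eps$, for every such representation, has order
\[
  \frac{\log(L/\eps)}{\eps\log(1/\eps)}.
\]
The constants depend on the group but not on the dimensions of the input and output.
Thus any fixed accuracy is reached at degree $O(\log L)$, whereas exact universality can require degree of order $L^\kappa$ or more.
For finite groups, we prove an approximate version of Noether's bound that is logarithmic in the group order.
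The upper bounds come from a localized polynomial kernel on each orbit, which we control by Macaulay's theorem on Hilbert functions.
The kernel also gives exact results. For example, every non-invariant real $\SO(3)$ input of bandwidth at most $L$ has a nonzero covariant of angular momentum six and degree $O(\log^2L)$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A model that predicts forces, stresses, or Hamiltonians should give rotated answers on rotated inputs.
Polynomial features guarantee this while leaving the choice of regressor free.
In practice the features can be computed only up to some degree, and it is then important to know how much accuracy the omitted features cost.

Let $G\subset\Orth(d)$ be a compact Lie group, and let $X$ and $Y$ be finite-dimensional real orthogonal $G$-representations.
A map $F\colon X\to Y$ is \emph{equivariant} if $F(gx)=gF(x)$. Equivariant polynomial maps are called \emph{covariants}, and they form a module over the algebra of invariant polynomials.
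Given a cutoff $D$, let $r=(r_1,\dots,r_R)$ and $m_1,\dots,m_M$ be the minimal homogeneous generators of degree at most $D$ for this algebra and this module. We consider the models
\begin{equation}\label{eq:model}
  F_a(x)=\sum_{i=1}^M a_i(r(x))\,m_i(x),\qquad a\colon\R^R\to\R^M\text{ continuous}.
\end{equation}
Models of this kind appear in \cite{Villar,Yarotsky}. Liu and Kileel \cite{LK} develop them for general representations and give an algorithm that computes the generators up to a prescribed cutoff.

For compact groups, Eq.~\eqref{eq:model} is universal when all generators are included \cite[Proposition~1.1]{LK}.
Complete generating sets are rarely within reach. In the degree-scaling experiment of \cite{LK} for $\SO(3)$, the computation finishes for all outputs only through degree nine, and that paper asks which features to keep when there are too many.
For a truncated set, it characterizes the targets that can be approximated arbitrarily well, but it does not bound the error for the remaining targets. We determine the worst-case tradeoff between this error and the cutoff.

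Let $B$ be the closed unit ball of $X$. For a continuous equivariant $F\colon B\to Y$, put
\[
  E_D(F)=\inf_a\,\sup_{x\in B}\|F(x)-F_a(x)\|.
\]
The infimum is unchanged if $a$ ranges over any class that is dense on compact sets, such as neural networks.
We say that $X$ has \emph{bandwidth at most $L$} if its matrix coefficients are polynomials of degree at most $L$ in the entries of $g\in G$.
For $\SO(3)$, this means that $X$ is a sum of spherical harmonic representations $H_\ell$ with $\ell\le L$, with arbitrary multiplicities.
Let $D_G(L,\eps)$ be the least $D$ such that $E_D(F)\le\eps$ for every $X$ of bandwidth at most $L$, every $Y$, and every $1$-Lipschitz equivariant $F\colon B\to Y$. Write
\[
  \Phi(L,\eps)=\frac{\log(L/\eps)}{\eps\log(1/\eps)}.
\]

\begin{theorem}[Optimal cutoff]\label{thm:main}
Let $G\subset\Orth(d)$ be a compact Lie group, not necessarily connected, whose maximal tori have dimension $\kappa\ge1$. There are $c,C,\eps_0>0$, depending only on $G\subset\Orth(d)$, such that the following hold for all integers $L\ge2$.
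\begin{enumerate}
\item[(i)] If $0<\eps\le1/2$, then $D_G(L,\eps)\le C\,\Phi(L,\eps)$.
\item[(ii)] If $L^{-\kappa}\le\eps\le\eps_0$, then $D_G(L,\eps)\ge c\,\Phi(L,\eps)$. This holds even if only scalar invariant targets are considered.
\end{enumerate}
\end{theorem}
\begin{proof}
See Sections~\ref{sec:fibers} and~\ref{sec:lower}.
\end{proof}

For fixed small $\eps$ and large $L$, the optimal cutoff has order $\log L$. At $\eps=L^{-\kappa}$ it has order $L^\kappa$.
Exact universality therefore needs exponentially higher degree than universality up to a fixed error.
The bounds do not involve the number of input channels or the output representation.

For finite groups, the group order takes the place of the bandwidth.

\begin{theorem}[Approximate Noether bound]\label{thm:finite}
Let $1/N\le\eps\le1/2$, and put $\Psi=\log N/(\eps\log(1/\eps))$.
\begin{enumerate}
\item[(i)] If $|G|\le N$ and $D\ge15\Psi$, then $E_D(F)\le\eps$ for all $X$, all $Y$, and all $1$-Lipschitz equivariant $F\colon B\to Y$.
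\item[(ii)] If $\eps\le1/4000$, then some cyclic group of order at most $N$ has a representation and a $1$-Lipschitz invariant $F$ with $E_D(F)>\eps$ for all $D\le\Psi/8000$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Sections~\ref{sec:fibers} and~\ref{sec:circle}.
\end{proof}

At $\eps=1/N$ we have $\Psi=N$, which is Noether's bound for exact generation \cite{Noether}.

Both upper bounds follow from one statement about a single orbit (Theorem~\ref{thm:fiber}).
Suppose that, at a degree comparable to $D$, the orbit carries no more polynomial functions than $\R^n$ does.
Then the set of inputs sharing its invariants through degree $D$ has dimension at most $n$, and the approximation error on this set is $O(n/D)$.
The key point is that a bound on the Hilbert function at one degree limits its growth at all later degrees. On an orbit, slow growth yields a concentrated polynomial kernel.

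Section~\ref{sec:prior} compares our results with earlier degree bounds.
Section~\ref{sec:upper} proves the upper bounds and extends them to smooth targets and inexact features.
Section~\ref{sec:lower} proves the lower bounds.
Section~\ref{sec:exact} derives exact statements and an application to orbit recovery.
Section~\ref{sec:conclusion} lists what remains open, and Appendix~\ref{sec:proofs} contains the deferred proofs.

\section{Examples of degree cutoffs in prior works}\label{sec:prior}

\begin{example}[Exact generation and separation]
For a fixed connected group, Derksen's bound on the degrees of generators \cite{Derksen} is polynomial in $L$ and $\dim X$. For a binary form, and hence for the $\SO(3)$-representation $H_L$, Jordan's classical bound is $O(L^6)$; see \cite{DK}.
Hordan, Derksen, Petrache, and Dym \cite{HDPD} show that separating all clouds of $n$ points in a fixed dimension at least two requires degree of order $n^2$, and that this order suffices.
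These results concern zero error and say nothing about smaller cutoffs.
\end{example}

\begin{example}[Generic inputs]
Invariants of low degree often separate generic orbits \cite{BBKNPW,BSD}.
Such results exclude an exceptional set of inputs, so they do not bound the uniform error $E_D(F)$.
\end{example}

\begin{example}[Approximation rates]
For scalar outputs, the Jackson theorem of Newman and Shapiro \cite{NS}, followed by averaging over $G$, gives error $\eps$ at degree $O(\dim X/\eps)$.
For one band-limited function on the sphere this is $O(L^2/\eps)$, and it grows with the number of channels.
Siegel et al.\ \cite{Siegel} give approximation rates for equivariant networks in terms of network size.
Tahmasebi and Weber \cite{TW} find an exponential saving when the symmetry constraint is relaxed. In our setting the symmetry remains exact.
\end{example}

\begin{example}[Norms on orbits]\label{ex:barvinok}
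The closest earlier result that we know is due to Barvinok \cite{Barvinok}. For $f(g)=\langle gx,v\rangle$, he proves $\|f\|_\infty\le N_k^{1/2k}\|f\|_{2k}$, where $N_k$ is the dimension of the span of the orbit of $x^{\otimes k}$.
One can deduce that unit vectors with equal invariants through degree $O(\eps^{-2}\log(L/\eps))$ have orbits within distance $\eps$.
The logarithmic dependence on $L$ for scalar targets is thus implicit in his work.
Theorem~\ref{thm:main} treats arbitrary outputs, replaces $\eps^{-2}$ by $1/(\eps\log(1/\eps))$, and shows that the result is optimal in the stated range.
\end{example}

\begin{example}[Covering radii of designs]
Two orbits with equal invariants through degree $D$ integrate all polynomials of degree at most $D$ alike, so each acts as a design for the other.
Bounding the covering radius of a design by a concentrated square of a polynomial is classical; see Fazekas and Levenshtein \cite{FL}. That method uses the orthogonal polynomials of spaces such as spheres, whereas we work on an arbitrary orbit.
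\end{example}

\section{Upper bounds from Hilbert functions of orbits}\label{sec:upper}

Throughout, $dg$ is the Haar probability measure and $L\ge2$ is an integer. Unless stated otherwise, constants $c,C,C_0,\dots$ depend only on $G\subset\Orth(d)$.
For $x\in B$, let $P_k$ be the space of restrictions to the orbit $Gx$ of real polynomials of degree at most $k$, and let $h_x(k)=\dim P_k$.
The \emph{fiber} of $x$ at cutoff $D$ is
\[
  Z_D(x)=\{y\in X: f(y)=f(x)\text{ for all invariant polynomials $f$ of degree at most }D\}.
\]
It equals $r^{-1}(r(x))$, and it lies in $B$ when $D\ge2$. Averaging does not raise degrees, so
\begin{equation}\label{eq:transfer}
  \int_G f(gy)\,dg=\int_G f(gx)\,dg
  \qquad\text{for all }y\in Z_D(x)\text{ and all polynomials $f$ with }\deg f\le D.
\end{equation}
We begin with two standard facts.

\begin{lemma}[Macaulay growth]\label{lem:macaulay}
For $k\ge1$, define the real number $\nu_k\ge0$ by
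\[
  h_x(k)=\binom{k+\nu_k}{k}=\prod_{i=1}^k\Bigl(1+\frac{\nu_k}{i}\Bigr).
\]
Then $\nu_1\ge\nu_2\ge\cdots$.
\end{lemma}
\begin{proof}
The graded algebra $\bigoplus_kP_kt^k$ is generated in degree one and has Hilbert function $h_x$.
By Macaulay's theorem \cite{Macaulay}, $h_x(k)$ counts the monomials of degree $k$ in some set of monomials that is closed under taking divisors.
By \cite[Theorem~3]{BFS}, any $\binom sk$ monomials of degree $k$, with $s\ge k$ real, have at least $\binom{s-1}{k-1}$ divisors of degree $k-1$. Take $s=k+\nu_k$.
\end{proof}

The next lemma is a quantitative form of the fiberwise criterion in \cite[Proposition~1.1(i)]{LK}. The idea goes back to Machado \cite{Machado}.

\begin{lemma}[Gluing]\label{lem:glue}
Let $D\ge2$, and let $F\colon B\to Y$ be continuous and equivariant. Suppose that for each $x\in B$ there is a covariant $m_x$ of degree at most $D$ with $\|F-m_x\|\le\eps$ on $Z_D(x)$. Then $E_D(F)\le\eps$.
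\end{lemma}
\begin{proof}
Since $\deg m_x\le D$, we can write $m_x=\sum_ip_{x,i}(r)m_i$ with polynomials $p_{x,i}$.
Fix $\eta>0$. Let $U_x\subset\R^R$ be the complement of the image under $r$ of the compact set $\{y\in B:\|F(y)-m_x(y)\|\ge\eps+\eta\}$.
Then $U_x$ is open and contains $r(x)$. Choose finitely many continuous functions $\varphi_x\ge0$, supported in $U_x$, that sum to $1$ on $r(B)$.
The model with $a_i=\sum_x\varphi_xp_{x,i}$ has error at most $\eps+\eta$.
\end{proof}

\subsection{Localized kernels}

We construct a kernel by tapering the projection onto $P_k$, in the manner of Voiculescu's quasicentral approximate units \cite{Voiculescu}.

\begin{proposition}[Localized kernel]\label{prop:kernel}
Let $x\in B$, and let $k,b\ge1$ be integers. There is a polynomial $w\ge0$ on $X$, of degree at most $2(k+b-1)$, such that
\[
  \int_Gw(gx)\,dg=1,\qquad
  \int_Gw(gx)\|gx-x\|^2\,dg\le\frac{h_x(k+b)}{b^2\,h_x(k)}.
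\]
\end{proposition}
\begin{proof}
Let $\sigma$ be the invariant probability measure on $Gx$. In $L^2(\sigma)$, let $Q_j$ be the orthogonal projection onto $P_j\ominus P_{j-1}$, where $P_{-1}=0$. Polynomials are dense, so $\sum_jQ_j=I$. Put
\[
  T=\sum_jc_jQ_j,\qquad
  c_j=\begin{cases}1,&j\le k,\\ (k+b-j)/b,&k\le j\le k+b,\\ 0,&j\ge k+b.\end{cases}
\]
Then $\|T\|_{\HS}^2\ge h_x(k)$. The integral kernel $t(y,z)$ of $T$ lies in $P_{k+b-1}$ as a function of each variable. Since $T$ commutes with $G$, we have $t(gy,gz)=t(y,z)$.

Let $A_\alpha$ be multiplication by the $\alpha$-th coordinate in an orthonormal basis of $X$.
This operator is self-adjoint and maps $P_j$ into $P_{j+1}$, so $Q_iA_\alpha Q_j=0$ when $|i-j|\ge2$. Moreover,
\[
  Q_i[A_\alpha,T]Q_j=(c_j-c_i)\,Q_iA_\alpha Q_j .
\]
Every nonzero block therefore has $|i-j|=1$, $|c_j-c_i|\le1/b$, and $j\le k+b$. Since $\sum_\alpha A_\alpha^2=\|x\|^2I$, we obtain
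\[
  \sum_\alpha\|[A_\alpha,T]\|_{\HS}^2
  \le\frac1{b^2}\sum_{j\le k+b}\sum_\alpha\|A_\alpha Q_j\|_{\HS}^2
  =\frac{\|x\|^2}{b^2}\,h_x(k+b).
\]
The kernel of $[A_\alpha,T]$ is $(y_\alpha-z_\alpha)t(y,z)$. Hence
\[
  \iint t(y,z)^2\,d\sigma(y)\,d\sigma(z)=\|T\|_{\HS}^2,\qquad
  \iint\|y-z\|^2t(y,z)^2\,d\sigma(y)\,d\sigma(z)\le\frac{h_x(k+b)}{b^2}.
\]
Because $G$ is transitive on $Gx$, neither inner integral depends on $z$.
Choose a polynomial $p$ of degree at most $k+b-1$ that restricts to $t(\cdot,x)$, and take $w=p^2/\|T\|_{\HS}^2$.
\end{proof}

\subsection{Approximation on fibers}\label{sec:fibers}

\begin{theorem}[Fibers of truncated features]\label{thm:fiber}
Let $n,b\ge1$ be integers, and let $x\in B$ satisfy
\begin{equation}\label{eq:hyp}
  h_x(nb)\le\binom{nb+n}{n}.
\end{equation}
Put $D=2(n+1)b$. Then the following hold.
\begin{enumerate}
\item[(i)] There is a polynomial $w\ge0$ of degree at most $D-2$ such that, for all $y\in Z_D(x)$,
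\begin{equation}\label{eq:kernel}
  \int_Gw(gy)\,dg=1,\qquad\int_Gw(gy)\|gy-x\|^2\,dg\le\frac3{b^2}.
\end{equation}
In particular, $\dist(y,Gx)\le2/b$.
\item[(ii)] For every $Y$ and every $1$-Lipschitz equivariant $F\colon B\to Y$, there is a covariant $m$ of degree at most $D$ with $\|F-m\|\le2/b$ on $Z_D(x)$.
\item[(iii)] The real algebraic set $Z_D(x)$ has dimension at most $n$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $k=nb$. By Eq.~\eqref{eq:hyp} and Lemma~\ref{lem:macaulay}, $\nu_{k+b}\le\nu_k\le n$. Therefore
\[
  \frac{h_x(k+b)}{h_x(k)}\le\prod_{i=k+1}^{k+b}\Bigl(1+\frac{\nu_k}i\Bigr)\le\Bigl(1+\frac1b\Bigr)^b<3 .
\]
Proposition~\ref{prop:kernel} gives Eq.~\eqref{eq:kernel} for $y=x$. Both integrands are polynomials of degree at most $D$ in $gy$, so Eq.~\eqref{eq:transfer} gives it on the whole fiber. This proves (i).

For (ii), define the covariant
\begin{equation}\label{eq:covariant}
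  m(y)=\int_Gw(gy)\,g^{-1}F(x)\,dg .
\end{equation}
For $y\in Z_D(x)$, equivariance of $F$ and Eq.~\eqref{eq:kernel} give
\[
  F(y)-m(y)=\int_Gw(gy)\,g^{-1}\bigl(F(gy)-F(x)\bigr)\,dg .
\]
The norm of this vector is at most $\int w(gy)\|gy-x\|\,dg$, which is at most $\sqrt3/b$ by the Cauchy--Schwarz inequality.

For (iii), let $f$ have degree at most $k$ and vanish on $Gx$. Applying Eq.~\eqref{eq:transfer} to $f^2$ shows that $f$ vanishes on $Z_D(x)$.
Thus polynomials of degree at most $k$ restrict to a space of dimension $h_x(k)$ on $Z_D(x)$.
If this set has dimension $n'$, then its projection onto some $n'$ coordinates has nonempty interior. Hence $\binom{k+n'}{n'}\le h_x(k)$, and Eq.~\eqref{eq:hyp} gives $n'\le n$.
\end{proof}

Since $\binom{nb+n}n\ge b^n$, it suffices to check that $h_x(nb)\le b^n$.

\begin{corollary}\label{cor:lie}
Let $0<\eps\le1/2$ and $b=\lceil2/\eps\rceil$. There is a positive integer $n\le C\log(L/\eps)/\log(1/\eps)$ such that Eq.~\eqref{eq:hyp} holds for every $X$ of bandwidth at most $L$ and every $x\in B$.
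Thus Theorem~\ref{thm:fiber} applies at a cutoff $D\le C'\Phi(L,\eps)$, with $2/b\le\eps$.
\end{corollary}
\begin{proof}
Let $\cO_k$ be the space of functions on $G$ given by polynomials of degree at most $k$ in the matrix entries.
A compact matrix group is a real algebraic set, so $\dim\cO_k\le C_0k^{\dim G}$ for $k\ge1$.
Composition with $g\mapsto gx$ embeds $P_k$ in $\cO_{kL}$. Since $n^{\dim G}\le C_12^{n/2}$ and $b\ge2$, there is $C_2\ge1$ such that
\[
  h_x(nb)\le C_0(nbL)^{\dim G}\le b^{n/2}(bL)^{C_2}\qquad\text{for all }n\ge1.
\]
This is at most $b^n$ for $n=\lceil2C_2(1+\log L/\log b)\rceil$. Finally, $\log b\ge\log(1/\eps)$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main}(i) and~\ref{thm:finite}(i)]
The first follows from Corollary~\ref{cor:lie}, Theorem~\ref{thm:fiber}(ii), and Lemma~\ref{lem:glue}.
For the second, put $\tau=\log N/\log(1/\eps)\ge1$, $n=\lceil\tau\rceil$, and $b=\lceil2/\eps\rceil$.
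Then $h_x(nb)\le N\le b^n$, so the same argument applies at the cutoff
$2(n+1)b\le2\cdot3\tau\cdot5/(2\eps)=15\Psi$. The error $E_D(F)$ is nonincreasing in $D$.
\end{proof}

\subsection{Extensions to smooth targets and inexact features}

Smoother targets are approximated at a faster rate, again with no dependence on dimension.

\begin{proposition}[Smooth targets]\label{prop:smooth}
Suppose that Eq.~\eqref{eq:hyp} holds for all $x\in B$. Let $F\colon B\to Y$ be equivariant and $s\ge1$ times continuously differentiable, with $s$-th derivative of operator norm at most $1$. Then
\[
  E_D(F)\le\frac4{s!}\Bigl(\frac5b\Bigr)^s\qquad\text{for }D=2(n+s+1)b .
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{sec:proof-smooth}.
\end{proof}

The kernel of Proposition~\ref{prop:kernel} may have very large coefficients.
At the cost of a factor $\log(1/\eps)$ in the degree, a Chebyshev kernel tolerates errors in the invariants. For fixed $\eps$, the tolerance is an inverse polynomial in $L$.
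We measure these errors through the moment tensors $\mathcal T_j(x)=\int_G(gx)^{\otimes j}dg$, whose entries span the homogeneous invariants of degree $j$.

\begin{proposition}[Inexact invariant features]\label{prop:stable}
For $0<\eps\le1/2$, there are $D\le C\eps^{-1}\log(L/\eps)$ and $\delta\ge(\eps/L)^{C/\eps}$ with the following property.
Let $X$ have bandwidth at most $L$, let $x\in X$ be a unit vector, and let $F\colon B\to Y$ be equivariant and $1$-Lipschitz with $\|F\|\le1$.
Then there is a covariant $m$ of degree at most $D$ such that every unit vector $y$ with $\|\mathcal T_j(y)-\mathcal T_j(x)\|\le\delta$ for all $j\le D$ satisfies
\[
  \dist(y,Gx)\le\eps\qquad\text{and}\qquad\|F(y)-m(y)\|\le\eps .
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{sec:proof-stable}.
\end{proof}

\section{Lower bounds from specific abelian groups}\label{sec:lower}

Suppose that $x,y$ are unit vectors with $y\in Z_D(x)$ and $\dist(y,Gx)>2\eps$.
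The invariant function $F=\dist(\cdot,Gx)$ is $1$-Lipschitz, and every scalar model takes equal values at $x$ and $y$. Hence $E_D(F)>\eps$.
We construct such pairs for tori, after showing that they transfer to $G$ with no loss of distance.

\subsection{From tori to compact Lie groups}

Let $\T$ be the unit circle in $\C$, and give $\T^N$ the metric $\rho(u,u')^2=N^{-1}\sum_j|u_j-u_j'|^2$.
A \emph{relation} among vectors $\lambda_0,\dots,\lambda_n\in\Z_{\ge0}^k$ is a nonzero $a\in\Z^{n+1}$ with $\sum_ja_j\lambda_j=0$. Its \emph{length} is $\|a\|_1$.

\begin{lemma}\label{lem:torus}
Let $1\le k\le\kappa$. Suppose that $\lambda_0,\dots,\lambda_n\in\Z_{\ge0}^k$ satisfy $\|\lambda_j\|_1\le L$ and have no relation of length at most $D$.
Put $\Gamma=\{(\zeta^{\lambda_j})_j:\zeta\in\T^k\}$, and let $u\in\T^{n+1}$.
Then some $G$-representation of bandwidth at most $L$ contains unit vectors $x,y$ with $y\in Z_D(x)$ and $\dist(y,Gx)\ge\rho(u,\Gamma)$.
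\end{lemma}
\begin{proof}
A maximal torus of $G$ acts faithfully on $\C^d$. It therefore has unit weight vectors $v_1,\dots,v_k\in\C^d$ with linearly independent weights, and the corresponding characters map it onto $\T^k$.
For $\lambda\in\Z_{\ge0}^k$, let $v^\lambda$ be the tensor product in which each $v_i$ is repeated as often as the $i$-th entry of $\lambda$ specifies. Define
\[
  X=\bigoplus_{j=0}^n(\C^d)^{\otimes\|\lambda_j\|_1},\qquad
  x(z)=\frac1{\sqrt{n+1}}\bigl(z_jv^{\lambda_j}\bigr)_{j=0}^n\quad\text{for }z\in\T^{n+1}.
\]
As a real representation, $X$ has bandwidth at most $L$. Put $x=x(1,\dots,1)$ and $y=x(u)$.

If $f$ is an invariant of degree at most $D$, then $f(x(z))=\sum_{\|a\|_1\le D}f_az^a$.
Invariance under the maximal torus forces $f_a=0$ unless $\sum_ja_j\lambda_j=0$. Hence $f(x(z))$ is constant, and $y\in Z_D(x)$.

For $g\in G$, put $\zeta_i=\langle gv_i,v_i\rangle$, using the Hermitian inner product. Then
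\[
  \|gx-y\|^2=2-\frac2{n+1}\operatorname{Re}\sum_j\overline{u_j}\,\zeta^{\lambda_j}.
\]
The point $\zeta$ lies in the closed unit polydisc. By the maximum principle in each variable, the right side attains its minimum over the polydisc on $\T^k$. That minimum is $\rho(u,\Gamma)^2$.
\end{proof}

\subsection{Cyclic groups and \texorpdfstring{$\SO(2)$}{SO(2)}}\label{sec:circle}

Signals with two frequencies are the usual source of lower bounds for exact separation \cite{BNR}.
To obtain the logarithmic factor we use many frequencies, chosen by the standard averaging argument for lattices modulo a prime \cite{Loeliger}.

\begin{lemma}\label{lem:lattice}
For integers $n,b\ge1$, there are a prime $q\le(22b)^n$ and $\lambda_1,\dots,\lambda_n\in\{1,\dots,q\}$ such that $\sum_ja_j\lambda_j\not\equiv0\pmod q$ for all $a\in\Z^n$ with $0<\|a\|_1\le nb$.
\end{lemma}
\begin{proof}
The number of such $a$ is at most $2^n\binom{nb+n}n\le(2e(b+1))^n\le(11b)^n$.
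Choose a prime $q$ with $(11b)^n<q\le2(11b)^n$. Since $q>nb$, each such $a$ is nonzero modulo $q$.
For independent uniform $\lambda_j$, each congruence holds with probability $1/q$. A union bound finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii) for $\eps\ge1/L$]
Let $1/L\le\eps\le1/4000$. Let $b$ be the largest integer smaller than $1/(2000\eps)$, so that $b\ge1/(4000\eps)$. Put
\[
  \tau=\frac{\log L}{\log(1/\eps)}\ge1,\qquad n=\lfloor\tau\rfloor,\qquad\delta=\frac1{1000b}>2\eps .
\]
Take $q,\lambda_1,\dots,\lambda_n$ from Lemma~\ref{lem:lattice}, and put $\lambda_0=q$. Then $q\le\eps^{-n}\le L$.
Reduction modulo $q$ shows that $\lambda_0,\dots,\lambda_n$ have no relation of length at most $nb$.

We next find a point far from the curve $\Gamma$. For $|t|\le1/2$ we have $|e^{2\pi it}-1|\ge4|t|$.
The Haar measure of a $\rho$-ball of radius $2\delta$ in $\T^N$ is therefore at most the volume of a Euclidean ball of radius $\delta\sqrt N/2$ in $\R^N$. This volume is at most
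\begin{equation}\label{eq:volume}
  \bigl(\delta\sqrt{2\pi e}/2\bigr)^N\le(3\delta)^N.
\end{equation}
The curve $\Gamma$ has length at most $2\pi q$, so it lies within distance $\delta$ of a set of at most $4q/\delta$ points.
Its $\delta$-neighborhood thus has measure at most
\[
  \frac{4q}\delta(3\delta)^{n+1}\le12\,(66b\delta)^n=12\,(0.066)^n<1 .
\]
Choose $u$ outside this neighborhood and apply Lemma~\ref{lem:torus} with $k=1$. Since $\lfloor\tau\rfloor\ge(1+\tau)/3$, we obtain
\[
  D_G(L,\eps)>nb\ge\frac{1+\tau}{12000\,\eps}=\frac{\Phi(L,\eps)}{12000}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}(ii)]
Use the same parameters with $N$ in place of $L$, and let $\Z/q\Z$ act on $\C^n$ with weights $\lambda_1,\dots,\lambda_n$.
By Lemma~\ref{lem:lattice}, invariants of degree at most $nb$ are constant on the torus $n^{-1/2}\T^n$.
An orbit has at most $q$ points, and $q(3\delta)^n<1$. By Eq.~\eqref{eq:volume}, this torus contains two orbits at distance at least $\delta>2\eps$.
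Finally, $nb\ge\tau/(8000\eps)=\Psi/8000$.
\end{proof}

\subsection{Tori of higher rank}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii) for $L^{-\kappa}\le\eps<1/L$]
In this range $\Phi(L,\eps)\le2/\eps$. Let $K$ be the largest integer with $3\sqrt{\kappa+1}\,K^\kappa\le1/\eps$.
If $\eps_0$ is small enough, then $K\ge2$ and $K^\kappa\ge c/\eps$. Also $K<L$. With $e_1,\dots,e_\kappa$ the standard basis of $\Z^\kappa$, put
\[
  \lambda_0=e_1,\qquad\lambda_j=Ke_j+e_{j+1}\quad(1\le j<\kappa),\qquad\lambda_\kappa=Ke_\kappa .
\]
Then $\|\lambda_j\|_1\le L$. The relations are the nonzero integer multiples of $a=((-K)^{\kappa-j})_{j=0}^\kappa$, and $K^\kappa<\|a\|_1\le2K^\kappa$.
Let $u=(1,\dots,1,-1)$. We have $u^a=-1$, whereas $z^a=1$ for every $z\in\Gamma$. Thus
\[
  2=|u^a-z^a|\le\sum_j|a_j|\,|u_j-z_j|\le2K^\kappa\sqrt{\kappa+1}\,\rho(u,z),
\]
so $\rho(u,\Gamma)\ge3\eps$. Lemma~\ref{lem:torus} gives $D_G(L,\eps)>K^\kappa\ge c/\eps$.
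\end{proof}

\section{Exact consequences and orbit recovery}\label{sec:exact}

Theorem~\ref{thm:fiber}(iii) is already an exact statement. With Corollary~\ref{cor:lie}, it shows that invariants of degree $O(\log L)$ leave at most $O(\log L)$ parameters of any input undetermined, however large $\dim X$ is.
The next result shows that an input can be confused with another orbit only if it has an approximate symmetry.

\begin{proposition}[Inputs without approximate symmetries]\label{prop:rigid}
There is $L_0$, depending only on $G\subset\Orth(d)$, such that the following holds for $L\ge L_0$.
Let $X$ have bandwidth at most $L$, let $x\in B$, and let $0<\eta\le1$.
Suppose that every $g\in G$ with $\|gx-x\|\le\eta$ satisfies $\|g-I\|_{\op}\le1/(2L)$ as a matrix in $\Orth(d)$.
Then $Z_D(x)=Gx$ for some $D\le C\Phi(L,\eta/3)$. Moreover, for every $Y$ of bandwidth at most $L$, the values at $x$ of the covariants of degree at most $D$ span $Y$.
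\end{proposition}
\begin{proof}
See Appendix~\ref{sec:proof-rigid}.
\end{proof}

An $\SO(2)$ signal of pure frequency $L$ has no nonzero covariant of any frequency between $1$ and $L-1$.
For semisimple groups, in contrast, every non-invariant input shows some of its anisotropy at bounded frequency and low degree.

\begin{proposition}[Covariants of bounded frequency]\label{prop:low}
Let $G$ be connected and semisimple. There is a finite set $\Lambda$ of nontrivial irreducible representations, depending only on $G$, with the following property.
If $X$ has bandwidth at most $L$ and $x\in X$ is not fixed by $G$, then some covariant $X\to H$ with $H\in\Lambda$, of degree at most $C\log^2L$, is nonzero at $x$.
For $G=\SO(3)$, one can take $\Lambda=\{H_6\}$.
\end{proposition}
\begin{proof}
See Appendix~\ref{sec:proof-low}.
\end{proof}

\begin{example}[Worst-case orbit recovery]
In orbit recovery one observes independent samples $gx+\sigma\xi$, where $g$ is Haar distributed and $\xi$ is standard Gaussian. Fix $X$ and let $\sigma\to\infty$.
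Invariants of degree at most $D$ can be estimated to any fixed accuracy and confidence from $O(\sigma^{2D})$ samples, and two signals that share them cannot be distinguished from $o(\sigma^{2D+2})$ samples \cite{BBKNPW}.

Let $X$ have bandwidth at most $L$, and let $\eps\le1/2$. By Corollary~\ref{cor:lie} at accuracy $\eps/2$ and compactness, $O(\sigma^{C\Phi(L,\eps)})$ samples recover the orbit of every $x\in B$ within $\eps$.
The implied constant may depend on $X$, $\eps$, and the confidence, but $C$ does not.
For $L^{-\kappa}\le\eps\le\eps_0$, the pairs in Section~\ref{sec:lower} show that some such $X$ requires an exponent of at least $c\,\Phi(L,\eps)$.
At a fixed small accuracy, the worst-case exponent of the noise level therefore has order $\log L$ for every compact Lie group of positive dimension.
\end{example}

\section{Conclusion}\label{sec:conclusion}

For a fixed compact Lie group and Lipschitz targets, discarding all generators above degree $C\Phi(L,\eps)$ costs at most $\eps$ in uniform error. For $L^{-\kappa}\le\eps\le\eps_0$, no cutoff of smaller order gives this guarantee for all representations.

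Several questions are left open.
We do not determine $D_G(L,\eps)$ for $\eps<L^{-\kappa}$, or the best dependence of the constants on $G$.
Our results bound the degree of the features, and they do not bound the size of the coefficient model.
Finally, our hard instances differ only by phases along the weight spaces of an abelian subgroup. Is every $\SO(3)$ fiber at a sufficiently large polylogarithmic cutoff of this form, up to rotation?

\appendix

\section{Proofs}\label{sec:proofs}

By Schur orthogonality, a representation $\pi$ has bandwidth at most $L$ exactly when each of its irreducible constituents occurs in $(\R^d)^{\otimes j}$ for some $j\le L$. In that case,
\begin{equation}\label{eq:bernstein}
  \|\pi(g)-I\|_{\op}\le\max_{j\le L}\|g^{\otimes j}-I\|_{\op}\le L\,\|g-I\|_{\op}.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:smooth}}\label{sec:proof-smooth}

Fix $x\in B$, and let $w$ be as in Theorem~\ref{thm:fiber}(i). For $y\in B$, write $\|y-x\|=2\sin\theta$ with $0\le\theta\le\pi/2$, and put
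\[
  \psi(y)=\Bigl(\frac{\sin b\theta}{b\sin\theta}\Bigr)^2 .
\]
This is a polynomial of degree $b-1$ in $\sin^2\theta$, and hence of degree $2(b-1)$ in $y$.
On $B$ we have $0\le\psi\le1$, so $\psi(y)\|y-x\|\le\sqrt{\psi(y)}\,\|y-x\|\le2/b$.
If $\|y-x\|\le2/b$, then $b\theta\le\pi/2$, and so $\psi(y)\ge4/\pi^2$.

By Eq.~\eqref{eq:kernel} and Markov's inequality, the measure $w(gx)\,dg$ gives mass at least $1/4$ to the set where $\|gx-x\|\le2/b$. Therefore
\[
  S:=\int_G(w\psi^s)(gx)\,dg\ge\frac14\Bigl(\frac4{\pi^2}\Bigr)^s .
\]
Let $J$ be the Taylor polynomial of $F$ at $x$ of degree $s-1$, and define
\[
  m(y)=\frac1S\int_G(w\psi^s)(gy)\,g^{-1}J(gy)\,dg .
\]
This is a covariant of degree at most $D$. For $y\in Z_D(x)$, Eq.~\eqref{eq:transfer} gives $\int(w\psi^s)(gy)\,dg=S$ and $\int w(gy)\,dg=1$. By Taylor's theorem,
\[
  \|F(y)-m(y)\|\le\frac1{s!\,S}\int_Gw(gy)\bigl(\psi(gy)\|gy-x\|\bigr)^s\,dg
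  \le\frac4{s!}\Bigl(\frac{\pi^2}{2b}\Bigr)^s .
\]
Since $\pi^2/2<5$, Lemma~\ref{lem:glue} finishes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:stable}}\label{sec:proof-stable}

Let $T_k$ be the Chebyshev polynomial of degree $k$, and put $p(z)=T_k(\langle z,x\rangle+\eps^2/8)$.
For unit vectors $z$ we have $\|z-x\|^2=2-2\langle z,x\rangle$.
If $\|z-x\|\ge\eps/2$, the argument of $T_k$ lies in $[-1,1]$, so $|p(z)|\le1$.
If $\|z-x\|\le\eps/4$, the argument is at least $1+3\eps^2/32$, so $p(z)\ge\frac12(1+\eps/3)^k$.

By Eq.~\eqref{eq:bernstein}, the set of $g$ with $\|gx-x\|\le\eps/4$ has measure at least $c(\eps/L)^{\dim G}$.
We can therefore choose $k\le C\eps^{-1}\log(L/\eps)$ such that $S:=\int p(gx)^2dg\ge16/\eps^2$. Then $w=p^2/S$ satisfies
\[
  \int_Gw(gx)\,dg=1,\qquad
  \int_Gw(gx)\bigl(2-2\langle gx,x\rangle\bigr)\,dg\le\frac{\eps^2}4+\frac4S\le\frac{\eps^2}2 .
\]
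Both integrands are polynomials in $\langle gx,x\rangle$ of degree at most $D=2k+1$. The absolute values of their coefficients sum to at most $A^k$, for an absolute constant $A$.
Also $\int\langle gy,x\rangle^jdg=\langle\mathcal T_j(y),x^{\otimes j}\rangle$. Take $\delta=\eps^2A^{-k}/10$. For $y$ as in the statement, we get
\[
  \Bigl|\int_Gw(gy)\,dg-1\Bigr|\le\frac{\eps^2}{10},\qquad
  \int_Gw(gy)\|gy-x\|^2\,dg\le\frac{3\eps^2}5 .
\]
It follows that $\dist(y,Gx)\le\eps$. With $m$ defined by Eq.~\eqref{eq:covariant}, the Cauchy--Schwarz inequality gives
\[
  \|F(y)-m(y)\|\le\frac{\eps^2}{10}\|F(y)\|+\Bigl(1+\frac{\eps^2}{10}\Bigr)^{1/2}\Bigl(\frac{3\eps^2}5\Bigr)^{1/2}\le\eps .
\]
This proves both claims. \qed

\subsection{Proof of Proposition~\ref{prop:rigid}}\label{sec:proof-rigid}

Choose $L_0$ so that $G$ is the zero set in $\R^{d\times d}$ of polynomials of degree at most $L_0$.
Corollary~\ref{cor:lie} with $\eps=\eta/3$ gives a polynomial $w\ge0$, of degree at most $k\le C\Phi(L,\eta/3)$, such that $\mu=w(gx)\,dg$ is a probability measure with $\int\|gx-x\|^2d\mu\le\eta^2/9$.
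By the hypothesis and Markov's inequality, $\|g-I\|_{\op}\le1/(2L)$ outside a set of $\mu$-measure at most $1/9$.
By Eq.~\eqref{eq:bernstein}, every representation $\pi$ of bandwidth at most $L$ satisfies
\[
  \Bigl\|\int_G\pi(g)^{-1}d\mu(g)-I\Bigr\|_{\op}\le\frac12+\frac29<1 ,
\]
so this averaging operator is invertible. For $v\in Y$, the vector $\int g^{-1}v\,d\mu(g)$ is the value at $x$ of a covariant of degree at most $k$. This proves the spanning statement.

Now apply invertibility to right translation on $\cO_L\subset L^2(G)$. Every $f\in\cO_L$ can be written, for some $f_0\in\cO_L$, as
\[
  f(h)=\int_Gw(gx)f_0(hg^{-1})\,dg=\widetilde f(hx),\qquad
  \widetilde f(z)=\int_Gf_0(u)\,w(u^{-1}z)\,du,
\]
where $\deg\widetilde f\le k$.

Put $D=4k$, and let $y\in Z_D(x)$. By Eq.~\eqref{eq:transfer} applied to squares, every polynomial of degree at most $2k$ that vanishes on $Gx$ also vanishes at $y$.
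Hence $\theta(f)=\widetilde f(y)$ does not depend on which polynomial $\widetilde f$ of degree at most $k$ represents $f$.
For the same reason, $\theta$ is linear, $\theta(1)=1$, and $\theta(ff')=\theta(f)\theta(f')$ whenever $f$, $f'$, and $ff'$ lie in $\cO_L$.

Let $g_0\in\R^{d\times d}$ be obtained by applying $\theta$ to the matrix entries. Induction on the degree of a monomial gives $\theta(f|_G)=f(g_0)$ for every polynomial $f$ on $\R^{d\times d}$ of degree at most $L$.
Taking the equations of $G$ shows that $g_0\in G$. Taking the coordinates of $h\mapsto hx$, which are represented by the coordinate functions of $X$, shows that $y=g_0x$. \qed

\subsection{Proof of Proposition~\ref{prop:low}}\label{sec:proof-low}

For a probability measure $\mu$ on $G$, let $\gap_t(\mu)=1-\max_\pi\|\int\pi(g)\,d\mu(g)\|_{\op}$, where $\pi$ ranges over the nontrivial irreducible unitary representations whose highest weight has norm at most $t$.
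Varj\'u \cite[Theorem~6]{Varju} proves that for connected semisimple $G$ there are $c>0$ and $t_0\ge3$ such that
\begin{equation}\label{eq:varju}
  \gap_t(\mu)\ge\frac{c\,\gap_{t_0}(\mu)}{\log^2t}\qquad\text{for all $\mu$ and all }t\ge t_0 .
\end{equation}
Let $\Lambda$ consist of the real irreducible constituents of the representations that enter $\gap_{t_0}$.

After applying a linear covariant, we may assume that $x$ is a unit vector orthogonal to all $G$-fixed vectors.
Let $w$ be the kernel from Corollary~\ref{cor:lie} at accuracy $\eps$, and put $\mu=w(gx)\,dg$.
Suppose that all covariants of degree at most $\deg w$ with values in members of $\Lambda$ vanish at $x$.
Then $\int g^{-1}v\,d\mu(g)=0$ for all $v\in H$ and $H\in\Lambda$, so $\gap_{t_0}(\mu)=1$.
The highest weights of $X$ have norm $O(L)$. Eqs.~\eqref{eq:kernel} and~\eqref{eq:varju} therefore give
\[
  \eps^2\ge\int_G\|gx-x\|^2d\mu(g)=2-2\Bigl\langle\int_Ggx\,d\mu(g),\,x\Bigr\rangle\ge\frac{c'}{\log^2L}.
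\]
This is false when $\eps$ is a small enough constant multiple of $1/\log L$. For that choice, $\deg w\le C\Phi(L,\eps)\le C'\log^2L$. This proves the first claim.

For $\SO(3)$, let $v\in H$ be the nonzero value just obtained. Its stabilizer is a proper closed subgroup, so it lies in a copy of $\Orth(2)$, the octahedral group, or the icosahedral group.
Each of these fixes a nonzero vector $v'\in H_6$.
Approximate the map $gv\mapsto gv'$ uniformly on $Gv$ by a polynomial map and average over $G$. This gives a covariant $H\to H_6$ that is nonzero at $v$.
Hence one of the finitely many module generators for the covariants $H\to H_6$ is nonzero at $v$. Since $\Lambda$ is finite, composing with this generator multiplies the degree by at most a constant. \qed

\end{document}
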